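# Learnability of Quantified Formulas over Infinite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a finite set of relations, and consider the formulas built from them by conjunction and existential quantification. Over a finite domain it is known exactly when such formulas can be learned efficiently. We give a classification over infinite domains, for ω-categorical bases. The dividing condition is that every finite subset of the domain has a polymorphism acting on it as an edge operation of one fixed arity. When it holds, polynomially many equivalence queries suffice and we determine the optimal exponent. The time is polynomial too if the basis is definable in a finitely homogeneous Ramsey structure. When it fails, the formulas are not polynomially predictable, assuming that local pseudorandom generators exist. The main tool is an unconditional construction of short formulas, valid for every finite ω-categorical basis. Finally, we show that membership queries, which never affect the classification over finite domains, do affect it over infinite ones.

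## 1 Introduction

Dalmau and Jeavons [12] asked which sets of basic relations give rise to learnable quantified formulas. They wanted to move beyond the Boolean case [11] to domains on which quantification has more content. They showed that over a finite domain the answer depends only on the polymorphisms of the basis, and that near-unanimity and coset generating polymorphisms guarantee learnability.

For finite bases on finite domains the question has since been settled. After the work of Bulatov, Chen and Dalmau [9], Berman et al. [4] and Idziak et al. [15] proved that an *edge polymorphism* guarantees polynomial learnability with equivalence queries. Chen and Valeriote [10] proved that all other bases are cryptographically hard to predict, even with membership queries. Their argument depends on Barto's theorem on finitely related algebras in congruence modular varieties [2].

Variables that denote time points, intervals or names range over infinite sets. The standard setting for such relations is that of ω-categorical structures, where polymorphisms still determine expressive power [6]. It includes every basis that is first-order definable in the order of the rationals, the random graph or the random partial order. The structure theory of finite algebras is not available there.

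In this paper we prove a dichotomy in this setting (Theorem 3). The criterion is the existence of *local* edge polymorphisms, defined by analogy with the local near-unanimity operations of Bodirsky and Dalmau [5].

- With local edge polymorphisms, the optimal number of equivalence queries for formulas with $n$ free variables is $\Theta(n^{k-1})$, where $k+1$ is the least arity of such operations. The running time is polynomial for bases definable in a finitely homogeneous Ramsey structure, which covers all the examples above.
- Without them, the formulas are not polynomially predictable, assuming the existence of local pseudorandom generators. This holds for **every** finite ω-categorical basis.

The first part adapts the methods of [4, 15]. The second is the main contribution. The absence of local edge polymorphisms yields formulas that behave, on a few chosen points, like disjunctions of arbitrarily many inputs. However, we have no bound on the length of these formulas, and the chosen points change with the number of inputs. We show that any such formula with $N$ inputs can be rebuilt to recognize an arbitrary box $T_1\times\dots\times T_N\subseteq\{1,\dots,n\}^N$ using $O(n^h)$ atoms, where *$h$ does not depend on $N$* (Theorem 4). Hardness then follows by the method of Daniely and Vardi [13]. The construction uses no structure theory of algebras.

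The hardness statement of [10] is in fact false in our setting. We give a basis consisting of one binary relation that is hard to predict from examples, yet polynomially learnable with equivalence and membership queries (Theorem 5). So the coincidence of learning models observed in [12] is a feature of finite domains.

Sections 2 and 3 introduce the formulas and the learning models. Section 4 gives a relational description of local edge polymorphisms, and Section 5 contains the learning algorithms. Section 6 proves the non-learnability result and the dichotomy. Section 7 deals with membership queries.

## 2 Quantified Formulas over Infinite Domains

Let $D$ be a countable set with at least two elements, and write $[n]=\{1,\dots,n\}$. A *basis* $\Gamma$ is a set of relations over $D$. An *atom* is a relation of $\Gamma$, or equality, applied to variables. The class $\exists\text{-Form}(\Gamma)$ consists of the existentially quantified conjunctions of atoms, together with the formula *false*.

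A relation is *0-definable* if a formula in this class defines it. It is *definable* if such a formula defines it with the help of constants from $D$. A *polymorphism* is an operation on $D$ preserving every relation of $\Gamma$. It preserves all 0-definable relations. It also preserves a definable relation if it satisfies $f(c,\dots,c)=c$ for each constant $c$ in the definition.

**Definition 1** A basis $\Gamma$ is *ω-categorical* if the automorphism group of $(D;\Gamma)$ has finitely many orbits on $D^n$ for every $n$.

All bases below are ω-categorical. Hence only finitely many relations of each arity are definable from a given finite set of constants. By a theorem of Bodirsky and Nešetřil [6], the least 0-definable relation containing given tuples $t_1,\dots,t_m$ is

$$\langle t_1,\dots,t_m\rangle=\{f(t_1,\dots,t_m): f\text{ is an }m\text{-ary polymorphism}\}.\tag{1}$$

**Definition 2** A structure $\mathbf B$ on $D$ is *finitely homogeneous* if it has finitely many relations and every isomorphism between finite substructures extends to an automorphism. It is *Ramsey* if $\mathrm{Aut}(\mathbf B)$ is extremely amenable, that is, if every continuous action of this group on a nonempty compact Hausdorff space has a fixed point. A basis is a *reduct* of $\mathbf B$ if its relations are first-order definable in $\mathbf B$.

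The fixed point property is equivalent to the usual combinatorial Ramsey property [18]. Reducts of finitely homogeneous structures are ω-categorical. Examples of finitely homogeneous Ramsey structures are $(\mathbb Q;<)$, the ordered random graph, and the random partial order with a generic linear extension (see [8]). A finite set with every element named by a unary relation is another, so finite domains are included.

## 3 Learning Preliminaries

A formula with $n$ free variables represents the set of tuples in $D^n$ that satisfy it. The learner knows $n$.

### 3.1 Examples

When $\Gamma$ is a reduct of a finitely homogeneous structure $\mathbf B$, an example is presented by its *diagram*: the list of equalities and relations of $\mathbf B$ that hold among its entries. The diagram determines the orbit of the tuple, and hence its classification. Over $(\mathbb Q;<)$ it is just the relative order of the entries.

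The non-learnability result holds for any encoding with the following property. There is an exponent $m$ such that, for each fixed finite $F\subseteq D$, a code for a tuple in $F^n$ can be computed in time $O(n^m)$. Diagrams have this property, and so do lists of names of elements.

### 3.2 The Learning Models

We use the models of [12]. An *equivalence query* proposes a hypothesis and receives either confirmation or a misclassified example. It is *proper* if the hypothesis is a formula of the class being learned. Improper hypotheses must be evaluable in polynomial time. A *membership query* asks for the classification of a chosen example. A class is *polynomially learnable* if the target can be identified in time polynomial in its size and the length of the examples.

A *predictor* receives classified examples drawn from an unknown distribution and must classify one further example from that distribution, with error probability at most $\epsilon$. A class is *polynomially predictable* if this is possible in time polynomial in $1/\epsilon$ and in given bounds on the size of the target and the length of the examples. Polynomial learnability with equivalence queries implies polynomial predictability [1].

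The Generating Set algorithm **GS** of [12] always proposes the relation (1) generated by the counterexamples received so far. Its hypotheses form a strictly increasing chain of 0-definable relations contained in the target.

### 3.3 Local Pseudorandom Generators

A map between binary strings is *$d$-local* if every output bit is a function of $d$ input bits. It is described by listing these bits and this function for each output.

**Assumption (LPRG)** For every integer $c\ge2$ there are a constant $d$ and, for each $n$, a distribution on $d$-local maps $G:\{0,1\}^n\to\{0,1\}^{n^c}$, with the following property. No probabilistic polynomial-time algorithm, given $G$, distinguishes $G(\kappa)$ for uniform $\kappa$ from a uniform string with advantage greater than $1/3$ for all large $n$.

Assumptions of this kind go back to Goldreich's candidate one-way function [14]. Ours follows from the main assumption of Daniely and Vardi [13], in which $G$ is given by a fixed predicate and a random hypergraph.

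## 4 Corners and Local Edge Operations

Let $a,b$ be tuples of equal length, with coordinates partitioned into $N$ blocks. Write $a_i,b_i$ for their $i$th blocks. For $J\subseteq[N]$, let $a^J$ agree with $b$ on the blocks in $J$ and with $a$ elsewhere.

**Definition 3** An *$N$-corner* is a triple $(R,a,b)$ such that $R$ is definable, $a\notin R$, and $a^J\in R$ for every nonempty $J\subseteq[N]$. It is *thin* if each block is a single coordinate.

Thin corners correspond to the elusive relations of Kazda and Zhuk [16]. The next lemma is a relational form of the local-to-global principle used there.

**Lemma 1** *If $\Gamma$ has an $N$-corner, then it has a thin $N'$-corner for every $1\le N'\le N$.*

**Proof.** A block $i$ can be removed by substituting the constants $a_i$ for it. It remains to shorten a block of length at least two, say the first. Write $a_1=(u,v)$ and $b_1=(u',v')$ with both parts nonempty. Let $o$ be the rest of $a$, and let $Z$ consist of the tuples $o^J$ with $\emptyset\ne J\subseteq\{2,\dots,N\}$.

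Suppose that some $v''$ satisfies $R(u,v'',q)$ for all $q\in Z\cup\{o\}$. Then $R(u,\cdot,\cdot)$ gives a corner whose first block takes the values $v,v''$. Otherwise put

$$R'(x,z)\iff\exists y\ \Big(R(x,y,z)\wedge\bigwedge_{q\in Z}R(x,y,q)\Big).$$

Now $R'(u,o)$ is false. The witness $v$ gives $R'(u,q)$ for $q\in Z$, and the witness $v'$ gives $R'(u',q)$ for $q\in Z\cup\{o\}$. So $R'$ gives a corner whose first block takes the values $u,u'$. ∎

**Definition 4** Let $k\ge2$. The basis $\Gamma$ has *local $k$-edge polymorphisms* if, for every finite $F\subseteq D$, it has a polymorphism $e$ of arity $k+1$ such that for all $x,y\in F$,

$$e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=x,\qquad e(x,\dots,x,y,x,\dots,x)=x,$$

where in the last identity $y$ occupies any one position after the third. It has *local edge polymorphisms* if this holds for some $k$.

**Theorem 1** *For $k\ge2$, the basis $\Gamma$ has local $k$-edge polymorphisms if and only if it has no $k$-corner. In that case, for every finite $F\subseteq D$ there is a polymorphism $p$ of arity $k+2$ such that for all $x,y,z\in F$,*

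$$p(x,x,y,y,\dots,y)=y,\qquad p(y,x,x,y,\dots,y,z,y,\dots,y)=y,\tag{2}$$

*where $z$ occupies any one of the last $k-1$ positions.*

For identities valid on the whole domain, this is the equivalence of cube, edge and parallelogram terms [4, 17]. We include a proof, because a local operation need not satisfy any identity on its own outputs.

Let $\Delta$ be a family of nonempty subsets of $[k]$ that contains all singletons and is closed under nonempty subsets. The *$\Delta$-rule* says that, for any $a,b$ with $k$ blocks, a definable relation containing $a^I$ for all $I\in\Delta$ also contains $a$. The rule holds exactly when, for every finite $F$, there is a polymorphism $f$ with arguments indexed by $\Delta$ such that

$$f(y\text{ at the sets containing }i,\ x\text{ at the others})=x\qquad(i\in[k];\ x,y\in F).\tag{3}$$

Indeed, such operations clearly give the rule. For the converse, let each pair of blocks $a_i,b_i$ enumerate $F^2$, and apply the rule to $\langle a^I:I\in\Delta\rangle$.

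**Lemma 2** *Suppose that the $\Delta$-rule holds. Let $J$ be maximal in $\Delta$, with $|J|\ge2$ and $i\in J$. Let $R$ be a definable relation containing $a^I$ for all $I\in\Delta\setminus\{J\}$. Suppose also that $R$ contains tuples $t,t'$ that agree outside block $i$, with $t_i=a_i$ and $t'_i=b_i$. Then $a\in R$.*

**Proof.** Choose $f$ as in (3), where $F$ contains the entries of $a,b,t,t'$ and the constants defining $R$. Let $g(x,y,z)$ be $f$ with $x$ at the sets omitting $i$, with $z$ at $J$, and with $y$ at the remaining sets. Then $g(x,y,y)=x$ on $F$.

Replace $b_i$ by $g(a_i,b_i,a_i)$, and write $\tilde a^I$ for the resulting tuples. We check that $\tilde a^I\in R$ for every $I\in\Delta$.

- If $i\notin I$, then $\tilde a^I=a^I$.
- If $i\in I$ and $|I|\ge2$, then $\tilde a^I=g(a^{I\setminus\{i\}},t',t)$.
- The tuple $\tilde a^{\{i\}}$ is the value of $f$ with $a^{J\setminus\{i\}}$ at $J$ and $a^I$ at each other $I$.

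The $\Delta$-rule now gives $a\in R$. ∎

**Proof of Theorem 1.** The absence of $k$-corners is the rule for the family of all nonempty sets. The existence of local $k$-edge polymorphisms is the rule for $\Delta_e=\{\{1,2\},\{1\},\dots,\{k\}\}$. The second rule implies the first.

For the converse, delete the sets outside $\Delta_e$ one at a time. Take larger sets first, and take pairs omitting $1$ before pairs containing $1$. Each deleted set $J$ has an element $i$ that lies in another pair $\{i,i'\}$ still present. Lemma 2, with $t=a^{\{i'\}}$ and $t'=a^{\{i,i'\}}$, shows that the rule survives the deletion.

To obtain $p$, form a matrix whose rows are all the argument lists in (2) with entries in $F$. Put the rows of the first identity in block $1$, and the rows with $z$ in position $j+2$ in block $j$. Let $t_1,\dots,t_{k+2}$ be the columns, and let $a$ be the column of required values. Let $b$ list the values of $x$ on block $1$ and of $z$ on the other blocks. Then $t_1=a^{\{1\}}$ and $t_{j+2}=a^{\{j\}}$ for $j\ge2$. The columns $t_3,t_2$ agree outside block $1$, on which they equal $a_1,b_1$. Lemma 2 for $\Delta_e$ gives $a\in\langle t_1,\dots,t_{k+2}\rangle$, and (1) provides $p$. ∎

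For example, the relations definable over $(\mathbb Q;<,\le)$ are conjunctions of unary and binary conditions, so there is no 3-corner. In contrast, $x>\min(y,z)$ defines $0>\min(z_1,\dots,z_N)$ for every $N$. This gives an $N$-corner with $a_i=1$ and $b_i=-1$.

## 5 The Learnable Bases

**Theorem 2** *Let $k\ge2$ be least such that $\Gamma$ has local $k$-edge polymorphisms. Consider targets in $\exists\text{-Form}(\Gamma)$ with $n$ free variables.*

*(a) Algorithm* **GS** *learns them with $O(n^{k-1})$ proper equivalence queries (with no claim about time).*

*(b) Every algorithm that uses only equivalence queries needs $\Omega(n^{k-1})$ of them.*

*(c) If $\Gamma$ is a reduct of a finitely homogeneous Ramsey structure $\mathbf B$, they are learnable in polynomial time with $O(n^{k-1})$ improper equivalence queries.*

We use a version of the compact representations of [4, 15] in which orbits take the place of elements. Automorphisms and orbits refer to $(D;\Gamma)$ in part (a) and to $\mathbf B$ in part (c). Put $\ell=k-1$.

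### 5.1 Counting Queries

We use two kinds of *features*.

- A pair $(I,O)$, where $I\subseteq[n]$, $1\le|I|\le\ell$, and $O$ is an orbit of $|I|$-tuples. A *witness* is an $n$-tuple whose projection to $I$ lies in $O$.
- A pair $(i,O)$, where $2\le i\le n$ and $O$ is an orbit of pairs. A witness is a pair of $n$-tuples $t,t'$ that agree on $[i-1]$ and satisfy $(t[i],t'[i])\in O$.

There are $O(n^\ell)$ features. A *table for $R$* assigns witnesses from $R$ to some of them.

Given a table and $a\in D^n$, procedure **Sift** tries to build tuples $u_1,\dots,u_n$ such that $u_i$ agrees with $a$ on $[i]$. Stage $i$ builds auxiliary tuples $u(m,I)$ for $0\le m<i$ and $I\subseteq\{m+1,\dots,i-1\}$ with $|I|<\ell$. The tuple $u(m,I)$ will agree with $a$ on $[m]\cup I\cup\{i\}$.

1. To obtain $u(0,I)$, look up the feature given by the projection of $a$ to $I\cup\{i\}$. Move its witness by an automorphism so that it agrees with $a$ there.
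2. If $i\ge2$, look up $(i,O)$, where $O$ is the orbit of $(u_{i-1}[i],a[i])$. Move its witness by an automorphism to obtain $t,t'$ with $t[i]=u_{i-1}[i]$ and $t'[i]=a[i]$.
3. For $m=1,\dots,i-1$ and each $I$, put $I'=I\cup\{m\}$. If $|I'|<\ell$, let $u(m,I)=u(m-1,I')$. Otherwise write $I'=\{j_1,\dots,j_\ell\}$ and let
$$u(m,I)=p\big(u_{i-1},\,t,\,t',\,u(m-1,I'\setminus\{j_1\}),\dots,u(m-1,I'\setminus\{j_\ell\})\big),$$
where $p$ is a polymorphism satisfying (2) on all entries involved.
4. Put $u_i=u(i-1,\emptyset)$.

The procedure rejects as soon as a lookup fails, and otherwise accepts. In step 3, the first identity of (2) gives the correct value at coordinate $i$, and the second gives it on $[m]\cup I$.

**Lemma 3** *Run* **Sift** *with a table for a 0-definable relation $R$. If it accepts $a$, then $a\in R$. If it rejects some $a\in R$, then it finds a witness from $R$ for a feature missing from the table.*

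**Proof.** Every tuple constructed lies in $R$, and on acceptance $a=u_n$. If a lookup fails, then $a$ (in step 1) or the pair $u_{i-1},a$ (in step 2) witnesses the missing feature. ∎

**Proof of Theorem 2(a) and (b).** Let $R\subsetneq R'$ be 0-definable. Take a table for $R$ containing every feature that has a witness in $R$. It is also a table for $R'$. Applying Lemma 3 to a tuple in $R'\setminus R$ shows that strictly more features have witnesses in $R'$. So chains of $n$-ary 0-definable relations have length $O(n^\ell)$, which proves (a).

For (b), take a thin $\ell$-corner $(R,a,b)$. It exists by Theorem 1 and Lemma 1 if $\ell\ge2$, and a singleton relation provides one if $\ell=1$. Use variables $x_{i,j}$ for $i\in[\ell]$ and $j\in[m]$, and one more variable for each constant defining $R$. For $q\in[m]^\ell$, consider the example that gives $x_{i,q_i}$ the value $a_i$, gives the other $x_{i,j}$ the value $b_i$, and gives the additional variables their constants. Among these examples, it is the only one violating $R(x_{1,q_1},\dots,x_{\ell,q_\ell})$. Conjunctions of these formulas therefore realize all classifications of the $m^\ell$ examples. An adversary can return the examples one after another as counterexamples. Since $\ell m+O(1)$ variables are used, (b) follows. ∎

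### 5.2 Polynomial Time

**Lemma 4** *Under the hypothesis of Theorem 2(c),* **Sift** *can be carried out on diagrams in deterministic polynomial time, with the conclusions of Lemma 3.*

**Proof.** We keep the joint diagram of all elements constructed so far. There are polynomially many steps, and each adds at most $2n$ elements. It suffices to extend the diagram at each step by a fixed finite set of rules. We obtain the rules by the fixed point argument of Bodirsky and Pinsker [7].

A *diagram on a countable set $Z$* assigns truth values to the atomic formulas of $\mathbf B$, including equalities, with variables in $Z$. We require that its restriction to each finite subset of $Z$ be realized in $\mathbf B$. These diagrams form a compact Hausdorff space.

*Applying $p$.* Let $Z$ be the disjoint union of $D$ and $D^{k+2}$, where an element of $D^{k+2}$ stands for the value of $p$ on it. Consider the diagrams on $Z$ with three properties:

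- they agree with $\mathbf B$ on $D$;
- they satisfy all the equalities (2);
- whenever $t_1,\dots,t_{k+2}$ lie in a 0-definable relation $R$, the rows of the matrix with these columns have the diagram of a tuple in $R$.

Each individual requirement concerns finitely many elements of $Z$, and Theorem 1 satisfies any finite number of them. So these diagrams form a nonempty compact set, on which $\mathrm{Aut}(\mathbf B)$ acts continuously. Take a fixed point. In it, the truth value of an atomic formula depends only on its form and on the orbit of the boundedly many elements of $D$ that occur in it. This is a finite set of rules. The tuples it produces satisfy (2) and remain in every 0-definable relation containing the inputs. Step 3 needs nothing more.

*Moving a witness.* We must join two diagrams along subtuples that lie in the same orbit and have length at most $\max(2,\ell)$. There are finitely many such orbits. Fix a representative $c$ of one, and let $H$ be its pointwise stabilizer. Extreme amenability passes to open subgroups [8, Lemma 13] and to finite products [18], so $H\times H$ is extremely amenable.

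Let $Z$ consist of two copies of $D$. Consider the diagrams that agree with $\mathbf B$ on each copy and identify the two copies of $c$. They form a nonempty compact set on which $H\times H$ acts continuously. In a fixed point, the truth value of an atomic formula with arguments $\bar x$ from the first copy and $\bar y$ from the second depends only on its form and on the orbits of $(c,\bar x)$ and $(c,\bar y)$. This is again a finite set of rules. By homogeneity, the joined diagram describes an automorphic image of the witness in the required position. ∎

**Proof of Theorem 2(c).** Begin with the empty table, and use acceptance by **Sift** as the hypothesis. By Lemma 3, every counterexample is positive and supplies a new entry for the table. There are $O(n^\ell)$ possible entries, and Lemma 4 bounds the time. ∎

## 6 Non-learnability Results

**Theorem 3** *(Dichotomy Theorem for ω-categorical bases) Let $\Gamma$ be a finite ω-categorical basis.*

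1. *If $\Gamma$ has local edge polymorphisms, then $\exists\text{-Form}(\Gamma)$ is learnable with a number of proper equivalence queries polynomial in the number of free variables.*
2. *Otherwise, under (LPRG), $\exists\text{-Form}(\Gamma)$ is not polynomially predictable.*

*If $\Gamma$ is a reduct of a finitely homogeneous Ramsey structure, then under (LPRG) the following are equivalent: polynomial learnability with equivalence queries, polynomial predictability, and the existence of local edge polymorphisms.*

By Theorem 2, only part 2 remains to be proved. It rests on the following unconditional result. Let $r\ge2$ bound the arities in $\Gamma$, let $M$ be the number of 0-definable binary relations, and put $h=rM$.

**Theorem 4** *Suppose that $\Gamma$ has an $N$-corner. Then there are a finite set $F\subseteq D$ and, for each $n$, a polynomial-time computable map $\eta$ from $[n]^N$ to tuples over $F$ of length $O(n)$, with the following property. For all $T_1,\dots,T_N\subseteq[n]$ there is a formula $\Phi\in\exists\text{-Form}(\Gamma)$ with $O(n^h)$ atoms such that, for all $p\in[n]^N$,*

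$$\eta(p)\text{ satisfies }\Phi\iff p\notin T_1\times\dots\times T_N.$$

*The set $F$ and the implied constants depend only on $\Gamma$ and $N$.*

Using one copy of the corner for each point of the box, as in the proof of Theorem 2(b), would cost $n^N$ atoms. We will make these copies share most of their quantified variables. When a variable cannot be shared in some direction, the obstruction will give a formula of linear size that handles that direction by itself.

### 6.1 Covers and Selectors

Fix a thin $N$-corner $(R,a,b)$. A *pin* is a condition $v=c$ with $c\in D$. Write $R(z_1,\dots,z_N)$ as the existential quantification of $\varphi\wedge\pi$, where $\varphi$ is a conjunction of atoms and $\pi$ is a conjunction of pins. Let $V$ be the set of all variables involved, including $z_1,\dots,z_N$.

For $v\in V$ and $i\in[N]$, define the 0-definable relation

$$S_{v,i}=\{(w(v),w(z_i)): w\text{ satisfies }\varphi\}.$$

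The pins play no part in this definition. Write $x\sim_{v,i}y$ if $(u,x),(u,y)\in S_{v,i}$ for some $u$. Call $v$ *loose at $i$* if $S_{v,i}=S_{v,i'}$ for some $i'\ne i$.

**Lemma 5** *Each variable is loose at all but at most $M$ indices. If $v$ is loose at $i$, there is an element $c_{v,i}$ with $a_i\sim_{v,i}c_{v,i}$ and $b_i\sim_{v,i}c_{v,i}$.*

**Proof.** The indices at which $v$ is not loose give distinct binary relations, which proves the first claim. Now let $S_{v,i}=S_{v,i'}$ with $i'\ne i$, and put $c_{v,i}=b_{i'}$. An assignment $w$ witnessing $a^{\{i'\}}\in R$ has $(w(v),a_i)\in S_{v,i}$ and $(w(v),b_{i'})\in S_{v,i'}=S_{v,i}$. Hence $a_i\sim_{v,i}c_{v,i}$. The same argument with $a^{\{i,i'\}}$ applies to $b_i$. ∎

**Definition 5** A *cover* is a conjunction of atoms and pins whose variables are labelled by elements of $V$, in such a way that replacing variables by their labels turns each atom into an atom of $\varphi$. The pins are arbitrary. An *$i$-set* is the set of values taken by a variable with label $z_i$ in the solutions of some cover.

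Covers are closed under disjoint union, addition of pins, and identification of variables with the same label. If $w$ satisfies $\varphi$, then giving each variable the $w$-value of its label satisfies all the atoms of any cover.

**Definition 6** Let $A\subseteq D$ be definable and let $\beta\in D$. A *selector for $(A,\beta)$* is a definable relation $Q(x,x',\xi)$, where $\xi$ is a tuple of variables, together with tuples $e_0,e_1$ such that:

1. $Q(x,x,e_0)$ holds for all $x\in A\cup\{\beta\}$;
2. if $x\in A$ and $Q(x,x',e_0)$, then $x'\in A$;
3. $Q(\alpha,\beta,e_1)$ holds for some $\alpha\in A$.

The next proof compares a formula with the result of releasing its pins. A similar comparison underlies the use of Jónsson absorption for finite algebras [3].

**Lemma 6** *Let $\psi$ be a cover, let $z$ be a variable labelled $z_i$, and let $\bar v$ be a tuple of variables labelled $v$. Let $L$ be the set of values of $z$ in solutions of $\psi$. Suppose that there is $c$ with $x\sim_{v,i}c$ for all $x\in L$. Let $C\subseteq D$ be such that $L$ meets both $C$ and its complement. Then one of the following holds.*

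*(a) Two solutions of $\psi$ agree on $\bar v$, one with $z\in C$ and the other with $z\notin C$.*

*(b) There are an $i$-set $A\subseteq L\setminus C$ and an element $\beta\in L\cap C$ such that $(A,\beta)$ has a selector.*

**Proof.** Glue two copies of $\psi$ along $\bar v$. The values of the two copies of $z$ in solutions of this cover form a reflexive symmetric graph $E$ on $L$. Suppose that (a) fails, so that no edge joins $L\setminus C$ to $L\cap C$.

Choose $\alpha\in L\setminus C$ and $\beta\in L\cap C$, and let $A$ be the connected component of $\alpha$. Then $A\subseteq L\setminus C$. The balls around $\alpha$ are all definable from one finite set of constants, so $A$ is a ball of finite radius. It is therefore an $i$-set: join finitely many copies of the glued cover in a path, and pin the start to $\alpha$.

Now replace the constant in each pin of the glued cover by a new free variable. Quantifying all other variables except the two copies of $z$ gives a relation $P(x,x',\zeta)$. If $e$ lists the original constants, then $P(\cdot,\cdot,e)=E$.

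We claim that whenever $x\sim_{v,i}x'$, the relation $P(x,x',e')$ holds for some $e'$. Take $w,w'$ satisfying $\varphi$ with $w(v)=w'(v)$, $w(z_i)=x$ and $w'(z_i)=x'$. Assign values through the labels, using $w$ in the first copy and $w'$ in the second. The two assignments agree on $\bar v$ and satisfy all atoms. Let $e'$ list the values that the pinned variables receive. This proves the claim.

Since $\alpha\sim_{v,i}c\sim_{v,i}\beta$, there are $e',e''$ with $P(\alpha,c,e')$ and $P(c,\beta,e'')$. Put

$$Q(x,x',\zeta,\zeta')\iff\exists y\ \big(P(x,y,\zeta)\wedge P(y,x',\zeta')\big),$$

with $e_0=(e,e)$ and $e_1=(e',e'')$. Then $Q(\cdot,\cdot,e_0)=E\circ E$ and $Q(\alpha,\beta,e_1)$ holds, so this is a selector. ∎

### 6.2 Sharing Variables

For $i=1,\dots,N$ in turn, we will choose a nonempty $i$-set $A_i$, an element $\beta_i$, and a set $U_i\subseteq V$ containing $z_{i+1},\dots,z_N$. The set $A_i$ and the element $\beta_i$ take over the roles of $a_i$ and $b_i$. The set $U_i$ holds the variables shared in direction $i$. Each index will be of one of two kinds:

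- *plain*: $A_i$ is a singleton $\{\alpha_i\}$, and $U_i$ contains every variable that is loose at $i$;
- *selected*: $(A_i,\beta_i)$ has a selector.

Suppose that the choices have been made for all $i\le t$. Let $0\le j\le t$ and $J\subseteq\{t+1,\dots,N\}$. A *$t$-cube of type $(j,J)$* is a family $(s^K)_{K\subseteq[t]}$ of solutions of $\varphi\wedge\pi$ such that, for all $K$:

- (C1) $s^K$ and $s^{K\cup\{i\}}$ agree on $U_i$, for each $i\le t$;
- (C2) for each $i\le t$, we have $s^K(z_i)=\beta_i$ if $i\in K\cup\{j\}$, and $s^K(z_i)\in A_i$ otherwise;
- (C3) for each $l>t$, we have $s^K(z_l)=b_l$ if $l\in J$, and $s^K(z_l)=a_l$ otherwise.

**Lemma 7** *The choices can be made so that every index is plain or selected and, for every $0\le t\le N$, a $t$-cube of type $(j,J)$ exists if and only if $(j,J)\ne(0,\emptyset)$.*

**Proof.** For $t=0$ the statement about cubes is the definition of a corner. Assume it for $t=i-1$.

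Let $0\le j<i$ and $J\subseteq\{i+1,\dots,N\}$. A *$(j,J)$-face* is a family satisfying the definition of an $(i-1)$-cube of type $(j,J)$, except that (C3) is dropped for $l=i$. By (C1), all its members give $z_i$ the same value, which we call the *value* of the face.

Let $C$ be the set of values of $(0,\emptyset)$-faces. By induction, $b_i\in C$ and $a_i\notin C$. Also by induction, for every $(j,J)\ne(0,\emptyset)$ there are $(j,J)$-faces with value $a_i$ and with value $b_i$.

Form a cover $\psi$, with a variable $z$ labelled $z_i$, whose solutions consist of:

- one $(j,J)$-face with value $z$ for each $(j,J)\ne(0,\emptyset)$;
- a witness for $z\sim_{v,i}c_{v,i}$ for each variable $v$ that is loose at $i$.

These conditions can be expressed by a cover. A face is described by copies of $\varphi\wedge\pi$, identifications of equally labelled variables, pins, and attached covers for the sets $A_1,\dots,A_{i-1}$. The condition $z\sim_{v,i}c_{v,i}$ is described by two copies of $\varphi$ glued at $v$, with one copy of $z_i$ identified with $z$ and the other pinned to $c_{v,i}$.

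By Lemma 5, the set $L$ of values of $z$ contains $a_i$ and $b_i$. So it meets both $C$ and its complement. We maintain this property while adding pins to $\psi$.

Consider the variables $v$ that are loose at $i$, one at a time. Let $\bar v$ list the variables of $\psi$ that represent $s^K(v)$, for all $K$ and in all the faces. Apply Lemma 6.

- In case (a), pin $\bar v$ to the common value of the two solutions, and pass to the next $v$. Both solutions survive, so the new $L$ still meets $C$ and its complement.
- In case (b), stop and declare $i$ selected. Take $A_i=A$, $\beta_i=\beta$ and $U_i=\{z_{i+1},\dots,z_N\}$.

If we never stop, declare $i$ plain. From the final $L$ choose $\alpha_i\in L\setminus C$ and $\beta_i\in L\cap C$. Let $A_i=\{\alpha_i\}$, and let $U_i$ consist of $z_{i+1},\dots,z_N$ and the variables loose at $i$.

In both cases $A_i\cap C=\emptyset$ and $\beta_i\in C$. Moreover, for each $(j,J)\ne(0,\emptyset)$ there are two $(j,J)$-faces, one with value in $A_i$ and one with value $\beta_i$, whose corresponding members agree on $U_i$. For the loose variables in the plain case, this agreement is enforced by the added pins.

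It remains to check the statement for $t=i$. If $j<i$ and $(j,J)\ne(0,\emptyset)$, the two faces just described form an $i$-cube of type $(j,J)$. Two copies of a $(0,J)$-face with value $\beta_i$ form an $i$-cube of type $(i,J)$. Such a face exists for $J\ne\emptyset$ because $\beta_i\in L$, and for $J=\emptyset$ because $\beta_i\in C$. Finally, in an $i$-cube of type $(0,\emptyset)$, the members with $i\notin K$ would form a face with value in $A_i\cap C$. So there is no such cube. ∎

### 6.3 Formulas for Boxes

**Proof of Theorem 4.** Apply Lemma 7. We first build a formula with constants. They come from a finite set that does not depend on $n$ or on the box.

*The examples.* For plain $i$, introduce free variables $x_{i,1},\dots,x_{i,n}$. The example $\eta(p)$ gives $x_{i,p_i}$ the value $\alpha_i$ and gives the others the value $\beta_i$. For selected $i$, with selector $(Q_i,e_{i,0},e_{i,1})$, introduce tuples of free variables $\xi_{i,1},\dots,\xi_{i,n}$. The example gives $\xi_{i,p_i}$ the value $e_{i,1}$ and gives the others the value $e_{i,0}$.

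*The selected directions.* For selected $i$, let $m_1,\dots,m_g$ enumerate $[n]\setminus T_i$, and put

$$\mathrm{Sel}_i(z)\iff\exists y_0\dots y_g\ \Big(y_0\in A_i\ \wedge\ \bigwedge_{t=1}^{g}Q_i(y_{t-1},y_t,\xi_{i,m_t})\ \wedge\ y_g=z\Big).$$

This formula has $O(n)$ atoms. Evaluate it on $\eta(p)$. If $p_i\in T_i$, then every step uses $e_{i,0}$, and the formula defines exactly $A_i$. If $p_i\notin T_i$, then exactly one step uses $e_{i,1}$, and $\mathrm{Sel}_i(\beta_i)$ holds.

*The formula.* Put $I_i=T_i\cup\{0\}$ for plain $i$, and $I_i=\{0,1\}$ for selected $i$. For each $q\in I_1\times\dots\times I_N$ take a copy of $\varphi\wedge\pi$, with variables $v^q$. Let $\sigma(v)=\{i:v\notin U_i\}$, and identify $v^q$ with $v^{q'}$ whenever $q$ and $q'$ agree on $\sigma(v)$. For every $q$ and $i$, add the condition

$$\begin{cases}z_i^q=\beta_i&\text{if }q_i=0,\\ z_i^q=x_{i,q_i}&\text{if }q_i\ne0\text{ and }i\text{ is plain},\\ \mathrm{Sel}_i(z_i^q)&\text{if }q_i\ne0\text{ and }i\text{ is selected.}\end{cases}$$

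Delete repeated conjuncts and quantify all the $v^q$ existentially. Call the result $\Phi$.

*Size.* By Lemma 5, each $\sigma(v)$ contains at most $M$ plain indices. So each variable has at most $2^N(n+1)^M$ distinct copies, and each atom of $\varphi$ has at most $2^N(n+1)^{rM}$. The added conditions contribute $O(n)$ atoms for each copy of each $z_i$. Since $M+1\le rM$, the total is $O(n^h)$.

*Points in the box.* Put $p_i^*=p_i$ for plain $i$, and $p_i^*=1$ for selected $i$. Suppose that $p\in T_1\times\dots\times T_N$ and that $\eta(p)$ satisfies $\Phi$. For $K\subseteq[N]$, let $s^K$ be the assignment to the copy $q$ with $q_i=0$ for $i\in K$ and $q_i=p_i^*$ otherwise. The identifications give (C1), and the added conditions give (C2) with $j=0$. This is an $N$-cube of type $(0,\emptyset)$, contrary to Lemma 7.

*Points outside the box.* Suppose that $p_j\notin T_j$, and take an $N$-cube $(s^K)$ of type $(j,\emptyset)$. Put

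$$K(q)=\{i: p_i\notin T_i\text{ or }q_i\ne p_i^*\},$$

and give $v^q$ the value $s^{K(q)}(v)$. By (C1), this respects the identifications. It satisfies every copy of $\varphi\wedge\pi$. Since $j\in K(q)$ for all $q$, the value of $z_i^q$ is $\beta_i$ when $i\in K(q)$, and lies in $A_i$ otherwise. The added conditions hold for the following reasons.

- If $q_i=0$, then $i\in K(q)$.
- If $i$ is plain and $q_i\in T_i$, then $i\notin K(q)$ exactly when $q_i=p_i$. This is exactly when $x_{i,q_i}$ has the value $\alpha_i$.
- If $i$ is selected and $q_i=1$, then $i\notin K(q)$ exactly when $p_i\in T_i$. In either case the value satisfies $\mathrm{Sel}_i$.

So $\eta(p)$ satisfies $\Phi$.

Finally, replace each constant by an additional free variable, to which every $\eta(p)$ assigns that constant. Add an atom $x=x$ for each free variable that does not yet occur. ∎

### 6.4 From Boxes to Pseudorandomness

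The last step follows Daniely and Vardi [13]: the output bits of a local generator are used as the classifications of examples.

**Proof of Theorem 3.** Suppose that $\Gamma$ has no local edge polymorphisms. By Theorem 1, it has an $N$-corner for every $N\ge2$. Suppose also that $\exists\text{-Form}(\Gamma)$ has a polynomial-time predictor. Let $m$ be the exponent from Section 3.1. Choose an integer $c\ge2$ such that, for large $n$, the predictor takes at most $n^{c-1}$ steps when run with size bound $n^{h+1}$, length bound $n^{m+1}$ and $\epsilon=1/10$. *This choice does not depend on $N$.*

Take the constant $d$ that (LPRG) provides for $c$, and apply Theorem 4 with $N=d+1$. For large $n$, number the $d$-ary Boolean functions by elements of $[n]$. If output bit $t$ of $G$ is $P_t(\kappa_{i_1},\dots,\kappa_{i_d})$, associate with it the point $p^t=(i_1,\dots,i_d,P_t)\in[n]^N$. This point can be read from the description of $G$.

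For a seed $\kappa$ and a word $w\in\{0,1\}^d$, consider the box

$$\{i:\kappa_i=w_1\}\times\dots\times\{i:\kappa_i=w_d\}\times\{P:P(w)=0\}.$$

Bit $t$ of $G(\kappa)$ is $0$ exactly when $p^t$ lies in one of these $2^d$ boxes. Let $\Phi_\kappa$ be the conjunction of their formulas. Then the truth value of $\Phi_\kappa$ on $\eta(p^t)$ is bit $t$ of $G(\kappa)$. For large $n$, the formula has length at most $n^{h+1}$ and the examples have codes of length at most $n^{m+1}$.

Given $G$ and $y\in\{0,1\}^{n^c}$, run the predictor for at most $n^{c-1}$ steps. Answer each request for a classified example by choosing $t$ uniformly and returning $(\eta(p^t),y_t)$. Choose the example to be predicted in the same way, and accept if the prediction equals the corresponding bit of $y$.

If $y=G(\kappa)$, we accept with probability at least $9/10$. If $y$ is uniform, the final index is new with probability at least $1-1/n$, and in that case its bit is independent of everything the predictor has seen. We then accept with probability at most $1/2+1/n$. The advantage exceeds $1/3$ for all large $n$, which contradicts (LPRG). ∎

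Two questions are left open. First, we do not know whether the Ramsey hypothesis in Theorem 2(c) can be removed. It is a real restriction, since not every finitely homogeneous structure has a suitable expansion [20].

The second concerns universal quantifiers. Sections 4 and 5 do not use the finiteness of $\Gamma$. They therefore apply to the basis of all relations defined from $\Gamma$ by conjunction and both quantifiers. Formulas with both quantifiers are learnable, in the sense of Theorem 2, if this larger basis has local edge polymorphisms. They are hard under (LPRG) if $\Gamma$ itself has none. We do not settle the remaining case.

## 7 Membership Queries Revisited

Over finite domains the hard bases remain hard when membership queries are allowed [10]. Theorem 3 cannot be strengthened in this way.

**Theorem 5** *There is a binary relation $S$, first-order definable in a finitely homogeneous Ramsey structure, such that $\exists\text{-Form}(\{S\})$ is polynomially learnable with proper equivalence queries and membership queries, but is not polynomially predictable under (LPRG).*

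**Proof.** Consider the finite structures that consist of a partition into sets $X,Y$, a graph $E$ on $X$, and disjoint relations $S_0,S_1\subseteq Y\times X$. Require that, for each $y$, neither its $S_0$-neighbourhood nor its $S_1$-neighbourhood contain an edge of $E$. This class is closed under substructures and free amalgamation. By the Nešetřil–Rödl theorem [19], its linearly ordered members are the finite substructures of a finitely homogeneous Ramsey structure $\mathbf B$. Let $S=S_0\cup S_1$.

Every finite subset of $Y$ has a common $S$-neighbour. A finite subset of $X$ has one exactly when it induces a bipartite graph. For a set $T$ of variables, write $\mathrm{Bip}(T)$ for $\exists y\bigwedge_{x\in T}S(y,x)$.

For odd $N\ge3$, let $a_1,\dots,a_N$ induce a cycle, and let every $b_i$ be one further vertex adjacent to none of them. Together with $\mathrm{Bip}$, these tuples form an $N$-corner. Lemma 1 and Theorems 1 and 3 now give the hardness claim.

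*A normal form.* Call the conditions $x=x'$, $x\in X$, $x\in Y$ and $S(x,x')$ on free variables *simple*. There are $O(n^2)$ of them, and each is expressible over $\{S\}$. In a satisfiable formula, first eliminate equalities involving quantified variables. Then delete each quantified variable that occurs as a second argument of $S$, retaining the requirement that its neighbours lie in $Y$. It follows that a nonempty target of size $s$ is a conjunction of simple conditions and at most $s$ conditions $\mathrm{Bip}(T_t)$.

*The algorithm.* Begin by proposing *false*. Afterwards, let $H$ be the conjunction of all simple conditions true in every positive counterexample so far. It includes the simple conditions of the target. A *phase* is a period during which $H$ does not change, so there are $O(n^2)$ phases.

Within a phase, identify the variables that $H$ declares equal. Keep a family $\mathcal T$, initially empty, of sets each contained in some $T_t$. Propose $H\wedge\bigwedge_{T\in\mathcal T}\mathrm{Bip}(T)$. A positive counterexample must violate $H$, and so it starts a new phase.

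A negative counterexample satisfies $H$. We may assume that its entries are distinct, since replacing repeated entries by nonadjacent twins affects neither $H$ nor bipartiteness. Using membership queries, delete edges of $E$ for as long as the example stays negative. The remaining edges form an odd cycle whose vertex set $T$ lies in some $T_t$. The set $T$ lies in no member of $\mathcal T$, because the counterexample satisfied the hypothesis. It also lies in the $S$-neighbourhood of no entry, because these neighbourhoods are bipartite.

Let $T'\supseteq T$ be a set of odd size consisting of entries in $X$. Keep $X$, $Y$, $S$ and the order, and replace $E$ by a single cycle through $T'$. Every $S$-neighbourhood misses a vertex of this cycle. So we can split $S$ into suitable $S_0,S_1$ and obtain a legal diagram. This example satisfies $H$, and it is negative exactly when $T'$ lies in some $T_t$. Thus one membership query tests that containment.

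Enlarge $T$ by two elements at a time for as long as the test allows, and add the result to $\mathcal T$. The new member is some $T_t$ with at most one element removed. There are at most $s(n+1)$ such sets, so each phase has at most that many negative counterexamples. Each one is processed in polynomial time. ∎
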